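# Exact Conditions for Strong Uniform Consistency of the Spline Density Estimate with Sample-Dependent Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

A density on $[0,1]$ is estimated from $n$ independent observations by the derivative of the cubic spline that interpolates the empirical distribution function. We let the nodes depend on the sample in any way, and prescribe only the number $N$ of cells and a bound $H\ge 1/N$ on their lengths, with $H\to0$. We prove that the nodes can be chosen so that the estimate converges uniformly to a function $g$ with probability 1 if and only if $g$ is a continuous density of the observations, $\ln n/(nH)\to0$ and $(N/n)\min g\to0$. One explicit rule works in all these cases. For a positive continuous density, polynomially small $H$ and negligible bias, the least possible error has the exact order $N/n+\sqrt{\ln n/(nH)}$, provided that this quantity tends to zero.

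## Keywords

Strong Consistency, Spline Estimate, Uniform Metric, Sample-Dependent Nodes, Poisson Process

## 1. Introduction

Consider a mesh
$$\Delta:\ 0=x_0<x_1<\dots<x_N=1,\qquad N\ge3,$$
with cells $I_i=(x_{i-1},x_i]$ of lengths $h_i$. Write $N(\Delta)=N$ and $H(\Delta)=\max h_i$. For a function $G$, let $G(I)$ be its increment over an interval $I$, and put
$$[G]_\Delta=\max_i|G(I_i)|/h_i .$$
The uniform norm on $[0,1]$ is denoted by $\|\cdot\|$.

Let $X_1,X_2,\dots$ be independent with a common distribution function $F$, of which we assume only that $F(0)=0$ and $F(1)=1$. Let $F_n$ be the empirical distribution function, and put $d_i=F_n(I_i)/h_i$.

**Definition.** The spline $S=S_{n,\Delta}$ is the function in $C^2[0,1]$ that is a polynomial of degree at most 3 on each cell, equals $F_n$ at the nodes, and satisfies either $S'(0)=d_1$, $S'(1)=d_N$, or
$$S'(0)=\tfrac16(11d_1-7d_2+2d_3),\qquad S'(1)=\tfrac16(11d_N-7d_{N-1}+2d_{N-2}).$$
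The spline estimate of the density is $S'_{n,\Delta}$.

For equal cells these are the two estimates of Muminov and Soatov [1], and our results apply to both. The main theorem of [1] concerns non-random $N\to\infty$ and assumes that
$$N\ln n/n\to0. \tag{1}$$
It states that $\|S'_{n,\Delta}-g\|\to0$ with probability 1 exactly when $g$ is a continuous density of $F$.

We determine what replaces (1) when the nodes may be placed after the sample is seen. Fix non-random integers $N_n\ge3$ and numbers $H_n$ with
$$1/N_n\le H_n\le1,\qquad H_n\to0. \tag{2}$$
Let $\mathcal M_n$ be the set of meshes with $N(\Delta)=N_n$ and $H(\Delta)\le H_n$. If $H_n=1/N_n$, its only member is the mesh of [1].

We use the following rule. Let $\tilde F_n$ be the piecewise linear interpolant of $F_n$ on $\lceil1/H_n\rceil$ equal cells. Let $\Gamma_n$ consist of $X_1,\dots,X_n$ and the multiples of $1/(n^2N_n)$ in $[0,1]$. Among the meshes of $\mathcal M_n$ with nodes in $\Gamma_n$, which include the uniform mesh, let $\hat\Delta_n$ be the lexicographically first minimizer of $[F_n-\tilde F_n]_\Delta$. Put $\hat S_n=S_{n,\hat\Delta_n}$.

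Theorem 1 bounds the number of points at which a compensated Poisson process can agree with a Lipschitz function. Theorem 2 gives lower bounds for the error that hold simultaneously over meshes. Theorem 3 gives an upper bound for $\hat S_n'$, and conditions under which the bounds match.

The main result is Theorem 4. It shows that $\hat S_n'$ converges uniformly to $g$ with probability 1 if and only if $g$ is a continuous density of $F$ and
$$\frac{\ln n}{nH_n}\to0,\qquad \frac{N_n}{n}\min g\to0. \tag{3}$$
In every other case, no choice of meshes from $\mathcal M_n$ succeeds, even one that uses $F$. For $H_n=1/N_n$ this is the theorem of [1], together with the necessity of (1). If cells may be $\ln n$ times longer than the average, then $N_n/n\to0$ is enough. For a positive density this cannot be weakened, and non-random nodes cannot achieve it.

The rule does not improve on the accuracy of the coarse estimate $\tilde F_n'$. What the theorems determine is how closely $F_n$ can be interpolated without losing uniform convergence of the derivative.

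The spline estimate goes back to Boneva, Kendall and Stefanov [2], and was studied by Wahba [3] and Lii [4]. For kernel estimates, the necessity of continuity is due to Schuster [5]. The necessity of conditions like (1) under non-random smoothing is classical; see Geffroy [6] for histograms and Bertrand-Retali [7] for kernels. Giné and Nickl [8] found almost sure uniform rates for spline projections on equally spaced nodes. For sample-dependent smoothing, sufficient conditions were given by Nolan and Marron [9] and Einmahl and Mason [10] in the uniform metric, and by Lugosi and Nobel [11] in $L_1$. We know of no earlier necessary and sufficient condition in the uniform metric for freely chosen nodes.

Theorem 1 is a Poisson counterpart of the theorem of Bass and Burdzy [12] that Brownian local time is bounded over curves with a fixed Lipschitz constant. Their result is not used in our proof.

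## 2. Auxiliary Results

The letters $c,C,C_0,C_1,\dots$ denote positive absolute constants, and $c,C$ may change from line to line. The modulus of continuity of $g$ is $\omega_g$. If $F$ has a continuous density $f$, we put
$$b=\min f,\qquad B=\max f\ge1,\qquad D_n(\Delta)=[F_n-F]_\Delta .$$

If $\xi$ is Poisson or binomial with mean $v$, then
$$Ee^{\theta(\xi-v)}\le e^{v\theta^2},\qquad|\theta|\le1. \tag{4}$$
In the Poisson case we also use the standard bounds
$$\max_kP(\xi=k)\le v^{-1/2},\qquad P(\xi=k)\ge\frac{1}{3\sqrt k}\,e^{-(k-v)^2/v}\quad(k\ge1). \tag{5}$$
The second follows from $k!\le3\sqrt k\,(k/e)^k$ and $\ln x\le x-1$. Let $v\ge1$ and $0<\varepsilon\le1$. Summing the second bound over the at least $\sqrt v/2$ integers with $4\sqrt v<k-v-3\varepsilon v\le5\sqrt v$ gives
$$P(\xi-v>3\varepsilon v+4\sqrt v)\ge c\,e^{-18\varepsilon^2v}. \tag{6}$$

A Poisson process with mean measure $n\,dF$, conditioned to have $n$ points, is distributed as the sample. By (5), every event $A$ determined by the points therefore satisfies
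$$P_{\rm sample}(A)\le3\sqrt n\,P_{\rm Poisson}(A). \tag{7}$$

The first two lemmas are of a standard kind; compare [13] and [14].

### 2.1. Lemma 1

*Let $g$ be continuous, $G(x)=\int_0^xg$ and $D=[F_n-G]_\Delta$. Then*
$$D\le\|S'_{n,\Delta}-g\|\le13\big(D+\omega_g(H(\Delta))\big).$$

**Proof.** The left inequality holds because $\int_{I_i}(S'-g)=F_n(I_i)-G(I_i)$.

Put $\omega=\omega_g(H(\Delta))$, so that $|d_i-g|\le D+\omega$ on the closure of $I_i$. The slopes $s_i=S'(x_i)$ satisfy the usual spline equations
$$\lambda_is_{i-1}+2s_i+(1-\lambda_i)s_{i+1}=3\lambda_id_i+3(1-\lambda_i)d_{i+1},\qquad\lambda_i=\frac{h_{i+1}}{h_i+h_{i+1}},$$
for $0<i<N$. For $e_i=s_i-g(x_i)$ they give
$$|\lambda_ie_{i-1}+2e_i+(1-\lambda_i)e_{i+1}|\le3D+4\omega .$$
Under either boundary condition, $|e_0|,|e_N|\le\frac{10}3(D+3\omega)$. Considering an index at which $|e_i|$ is largest, we get $\max|e_i|\le10(D+\omega)$.

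For $x=x_{i-1}+rh_i$ with $0\le r\le1$,
$$S'(x)=(1-r)(1-3r)s_{i-1}+r(3r-2)s_i+6r(1-r)d_i .$$
The three coefficients add up to 1. The absolute values of the first two add up to at most 1, and the third lies in $[0,3/2]$. Hence $|S'(x)-g(x)|\le(11+\frac32)(D+\omega)$. ∎

### 2.2. Lemma 2

*Let $F$ have a continuous density. With probability 1, for all large $n$, every interval $I=(x,y]\subset(0,1]$ with $n|I|\ge\ln n$ satisfies*
$$\frac{|F_n(I)-F(I)|}{|I|}\le6B\sqrt{\frac{\ln n}{n|I|}} .$$

**Proof.** Let $J$ be an interval whose ends are multiples of $1/n$, and put $u=\max(n|J|,\ln n)$. By (4) with $\theta=\pm\sqrt{\ln n/u}$,
$$P\big(n|F_n(J)-F(J)|>(B+4)\sqrt{u\ln n}\big)\le2n^{-4}.$$
There are at most $n^2$ such intervals. By the Borel–Cantelli lemma, none of these events occurs for large $n$.

Any $I$ lies between two such intervals whose lengths differ from $|I|$ by at most $2/n$. So, for large $n$,
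$$n|F_n(I)-F(I)|\le5B\sqrt{(n|I|+2)\ln n}+2B\le6B\sqrt{n|I|\ln n}.\qquad∎$$

In the rest of this section, $\Pi$ is a Poisson process of rate 1 on $[0,\infty)$, and $Z(t)=\Pi(t)-t$. A finite set $T\subset[0,n]$ is called an *$\varepsilon$-chain* if
$$|Z(t)-Z(s)|\le\varepsilon|t-s|\qquad\text{for all }s,t\in T.$$

### 2.3. Lemma 3

*Let $0<\varepsilon\le1$ and $v\ge1$, and let $J\subset[0,n]$ be a closed interval. The probability that some $\varepsilon$-chain meets every closed subinterval of $J$ of length $v$ is at most*
$$\exp\big(-c\,\lfloor|J|/(3v)\rfloor\,e^{-18\varepsilon^2v}\big).$$

**Proof.** Take $\lfloor|J|/(3v)\rfloor$ non-overlapping intervals $[a-v,a+2v]$ in $J$. For each of them consider the event that
$$\sup_{a-v\le s\le a}|Z(a)-Z(s)|\le2\sqrt v,\qquad\sup_{a+v\le t\le a+2v}|Z(t)-Z(a+v)|\le2\sqrt v,$$
$$Z(a+v)-Z(a)>3\varepsilon v+4\sqrt v .$$
By independence of increments, Kolmogorov's inequality and (6), its probability is at least $ce^{-18\varepsilon^2v}$.

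On this event $Z(t)-Z(s)>3\varepsilon v\ge\varepsilon(t-s)$ whenever $s\in[a-v,a]$ and $t\in[a+v,a+2v]$. So no $\varepsilon$-chain meets both of these intervals. The events for different $a$ are independent, and the bound follows. ∎

For $L\ge1$, the *blocks* of length $L$ are the intervals $Q_i=[(i-1)L,iL)$ with $1\le i\le m=\lfloor n/L\rfloor+1$. The next proof counts short chains inside a long one, as Kingman [15] did for increasing subsequences.

### 2.4. Lemma 4

*Let $1\le L\le\varepsilon^{-2}\le n$ and $\eta=\varepsilon\sqrt L$. Outside an event of probability at most $2ne^{-\varepsilon^2n}$, every $\varepsilon$-chain meets at most $C_1\sqrt\eta\,m$ blocks of length $L$.*

**Proof.** Let $R_i$ be 1 plus $L^{-1/2}$ times the oscillation of $Z$ on the closure of $Q_i$. Doob's inequality gives $ER_i^2\le25$. Put $k=\lceil\eta m\rceil$, and note that $\eta\le1$ and $\eta m\ge\varepsilon^2n\ge1$.

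Take indices $i_0<\dots<i_k$ and put $u_l=i_l-i_{l-1}$. If one chain meets all the corresponding blocks, then
$$|Z((i_l-1)L)-Z(i_{l-1}L)|\le2\sqrt L\,R_{i_{l-1}}R_{i_l}(1+\eta u_l),\qquad1\le l\le k. \tag{8}$$
The increments on the left are centered Poisson variables with parameters $(u_l-1)L$. They are independent of each other and of $R_{i_0},\dots,R_{i_k}$. Given these $R$'s, the $l$-th inequality has probability at most
$$10R_{i_{l-1}}R_{i_l}(1+\eta u_l)u_l^{-1/2}.$$
This follows from (5) if $u_l\ge2$, and is trivial if $u_l=1$. The $R$'s are independent and each occurs at most twice. Thus (8) has probability at most $C^k\prod_l(1+\eta u_l)u_l^{-1/2}$.

Since $\eta\sum u_l\le k$, the expected number of tuples satisfying (8) is at most
$$m\,C^ke^k\Big(\sum_{u\ge1}(1+\eta u)u^{-1/2}e^{-\eta u}\Big)^k\le m\,(C_2/\sqrt\eta)^k,$$
where $C_2\ge1$. By Markov's inequality, the number of such tuples is at most $(eC_2/\sqrt\eta)^k$ outside an event of probability $me^{-k}\le2ne^{-\varepsilon^2n}$.

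A chain meeting $K\ge k+1$ blocks supplies $\binom K{k+1}\ge(K/(k+1))^k$ tuples. Hence
$$K\le(k+1)eC_2/\sqrt\eta\le3eC_2\sqrt\eta\,m .$$
The same bound holds trivially if $K\le k$. ∎

With $L=1$, Lemma 4 gives a bound of order $\sqrt\varepsilon\,n$. To reach the correct order $\varepsilon n$, we compare occupation times on successive scales.

The generator of $Z$ is $\mathcal Aw(z)=w(z+1)-w(z)-w'(z)$. For $a\ge1$ put
$$\varphi_a(z)=\frac1{2a}\int_{-a}^a(z-s)^+ds,\qquad\kappa_a(z)=\mathcal A\varphi_a(z)=\frac1{2a}\int_0^1(1-s)\mathbf 1\{|z+s|\le a\}\,ds .$$
Then $0\le\varphi_a(z)-z^+\le a/4$ and $0\le\kappa_a\le1/(4a)$. Also $\kappa_a(z)=1/(4a)$ for $|z|\le a-1$. For an interval $Q$ define
$$\ell_a(Q,y)=\int_Q\kappa_a(Z(t)-y)\,dt .$$

### 2.5. Lemma 5

*Let $Q=[s,t)$, $|y-y'|\le a$ and $0<\gamma\le1$. Then*
$$E\left[\exp\left\{\frac\gamma{2a}\left(\frac{\ell_a(Q,y)}{1+\gamma}-\ell_{2a}(Q,y')\right)\right\}\,\middle|\,Z(r),\ r\le s\right]\le2 .$$

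**Proof.** The function $u(z)=\varphi_{2a}(z-y')-\varphi_a(z-y)$ has oscillation at most $a+a/2+a/4<2a$. So $w=1+\frac\gamma{2a}(u-\inf u)$ takes values in $[1,1+\gamma]$, and it has a bounded continuous derivative.

The process $w(Z(t))-\int_s^t\mathcal Aw(Z(r))\,dr$, $t\ge s$, is a martingale. By integration by parts (see [16], Chapter 4, Lemma 3.2), so is
$$w(Z(t))\exp\Big(-\int_s^t\frac{\mathcal Aw}{w}(Z(r))\,dr\Big).$$
It remains to use $1\le w\le2$ and
$$-\frac{\mathcal Aw}{w}(z)\ge\frac\gamma{2a}\left(\frac{\kappa_a(z-y)}{1+\gamma}-\kappa_{2a}(z-y')\right).\qquad∎$$

### 2.6. Theorem 1

*Let $n^{-1/2}\le\varepsilon\le1/2$. Outside an event of probability at most $Cn^2e^{-\varepsilon^2n}$, every $\varepsilon$-chain has at most $C_0\varepsilon n$ points.*

**Proof.** Increasing $\varepsilon$ by a factor less than 2, we may assume that $\varepsilon=2^{-q}$ with an integer $q\ge1$. For $0\le j\le q$, the blocks of length $L_j=2^j/\varepsilon$ are said to have level $j$. Let $m_j$ be their number, and put
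$$a_j=6\cdot2^j,\qquad\gamma_j=2^{-(q-j)/16}.$$
Since $2^{-j}\varepsilon n\le m_j\le2^{1-j}\varepsilon n$, we have
$$a_jm_j\le12\varepsilon n,\qquad\gamma_j^2m_j\ge\varepsilon^2n. \tag{9}$$

Discard the exceptional events of Lemma 4 for $L_0,\dots,L_q$. Then every chain meets at most $C_1\gamma_j^4m_j$ blocks of level $j$. Discard also the event $\Pi(n)>3n$, which has probability at most $e^{-n}$ by (4).

Let $T$ be a non-empty $\varepsilon$-chain. For each block $Q$ of level $j$ that meets $T$, let $y_Q$ be $Z(\min(T\cap Q))$ rounded down to a multiple of $2^j$. Then
$$|Z(t)-y_Q|\le2^{j+1},\qquad t\in T\cap Q. \tag{10}$$
Put $V_j=\sum_Q\ell_{a_j}(Q,y_Q)$, where the sum is over these blocks. At the top level,
$$V_q\le m_qL_q/(4a_q)\le\varepsilon n. \tag{11}$$

*The bottom level.* Let $s<t$ be neighboring points of $T$ in one block $Q$ of level 0. The integer $\Pi(t)-\Pi(s)$ lies between $(t-s)/2$ and $3(t-s)/2$, so $t-s\ge2/3$.

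During $[s,t]$, the process $Z$ spends time at least $2/3$ in the band $[y_Q-3,y_Q+3]$. This is clear if it stays in the band. Otherwise, by (10), it must descend through $[y_Q+2,y_Q+3]$ or through $[y_Q-3,y_Q-2]$, and it descends only continuously, at unit speed.

On the band, $\kappa_6(z-y_Q)=1/24$. So each such pair contributes at least $1/36$ to $V_0$, and
$$\#T\le m_0+36V_0. \tag{12}$$

*Comparison of two levels.* Fix $j<q$, and write $a,\gamma,m$ for $a_j,\gamma_j,m_j$. A *pattern* consists of blocks $Q_{i_1},\dots,Q_{i_K}$ of level $j$, with $i_1<\dots<i_K$ and $1\le K\le C_1\gamma^4m$, and of numbers $y_l,y_l'\in2^j\mathbb Z$ such that
$$|y_1|\le4n,\qquad|y_l-y_{l-1}|\le3\cdot2^j(i_l-i_{l-1})\quad(l\ge2),\qquad|y_l-y_l'|\le a .$$

Every chain produces a pattern. Take the blocks $Q$ that it meets, with $y=y_Q$ and $y'=y_{Q^*}$, where $Q^*$ is the block of level $j+1$ containing $Q$. The three conditions follow from $\Pi(n)\le3n$, the chain property and (10), respectively.

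To count patterns, put $u_l=i_l-i_{l-1}$, with $i_0=0$. There are at most $9n$ choices of $y_1$, at most $7u_l$ choices of each later $y_l$, and 13 choices of each $y_l'$. We have $\sum u_l\le m$, and $\sum_{u\ge1}ue^{-\theta u}\le\theta^{-2}$ for $\theta>0$. Taking $\theta=\gamma^4$, we see that the number of patterns with $K$ blocks is at most $9n\,e^{\gamma^4m}(91\gamma^{-8})^K$. Since $\gamma^2\ln(182\gamma^{-8})$ is bounded on $(0,1]$,
$$\sum_{\text{patterns}}2^K\le18n\,e^{\gamma^4m}(182\gamma^{-8})^{C_1\gamma^4m}\le18n\,e^{C_3\gamma^2m}. \tag{13}$$

For a fixed pattern put
$$W=\frac\gamma{2a}\sum_{l=1}^K\left(\frac{\ell_a(Q_{i_l},y_l)}{1+\gamma}-\ell_{2a}(Q_{i_l},y_l')\right).$$
Lemma 5, applied to the blocks in turn, gives $Ee^W\le2^K$. By Markov's inequality, (13) and (9), all patterns satisfy $W\le(C_3+1)\gamma^2m$ outside an event of probability at most $18ne^{-\varepsilon^2n}$. Discard this event too.

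For the pattern of $T$, the sum of the terms $\ell_{2a}$ is at most $V_{j+1}$, because $\kappa_{2a}\ge0$. Hence, by (9),
$$V_j\le(1+\gamma_j)\big(V_{j+1}+24(C_3+1)\gamma_j\,\varepsilon n\big). \tag{14}$$

The sum $\sum_j\gamma_j$ is bounded by an absolute constant. So (11) and (14) give $V_0\le C\varepsilon n$, and (12) gives $\#T\le C\varepsilon n$. The discarded events have total probability at most $20(q+1)ne^{-\varepsilon^2n}+e^{-n}\le Cn^2e^{-\varepsilon^2n}$. ∎

## 3. Main Results and Proofs

We begin with lower bounds. The first two hold simultaneously over meshes, so they apply however the nodes are chosen.

### 3.1. Theorem 2

*Let $F$ have a continuous density $f$.*

1) *There are absolute constants $c,C$ such that, with probability 1, for all large $n$ and all $\Delta$ with $N(\Delta)\ge C\sqrt{n\ln n}$,*
$$\|S'_{n,\Delta}-f\|\ge c\,b\min\{1,N(\Delta)/n\}.$$

2) *Let $0<\alpha<1$. With probability 1, for all large $n$ and all $\Delta$ with $H(\Delta)\le n^{-\alpha}$,*
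$$\|S'_{n,\Delta}-f\|\ge\frac{\sqrt\alpha}{24}\min\left\{1,\sqrt{\frac{\ln n}{nH(\Delta)}}\right\}.$$

3) *If $b>0$, the meshes $\Delta_n$ are non-random, and $\|S'_{n,\Delta_n}-f\|\to0$ in probability, then $N(\Delta_n)\ln n/n\to0$.*

**Proof.** By Lemma 1 it suffices to bound $D=D_n(\Delta)$ from below. Put
$$Z_n(t)=\#\{i\le n:\ nF(X_i)\le t\}-t,\qquad0\le t\le n.$$
By (7), Lemma 3 and Theorem 1 hold for $Z_n$ with the probabilities multiplied by $3\sqrt n$.

With probability 1, $Z_n(nF(x))=n(F_n(x)-F(x))$ for all $x$ and $n$. So if $f\ge\beta>0$ on an interval, the map $nF$ takes the nodes in that interval to a $(D/\beta)$-chain of $Z_n$.

1) We may assume that $b>0$. Apply Theorem 1 to all powers of 2 in $[3\sqrt{\ln n/n},\,1/2]$. The exceptional probabilities are summable in $n$. The images of all the nodes form a $(D/b)$-chain. Thus, for large $n$, either $D/b>1/2$ or
$$N(\Delta)\le2C_0n\max\{D/b,\ 3\sqrt{\ln n/n}\}.$$
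This proves the claim with $C=7C_0$.

2) The function $f$ takes the value 1, so $1/2\le f\le2$ on some closed interval $A$ of positive length. Let $J$ be the image of $A$ under $nF$. Then $|J|\ge n|A|/2$.

Apply Lemma 3 to each $v=2^r\ln n\le4n^{1-\alpha}$, $r=0,1,\dots$, with $\varepsilon_v=\sqrt{\alpha\ln n/(36v)}$. Each probability is at most $\exp(-c|A|n^{\alpha/2})$ for large $n$. So, with probability 1, none of these events occurs for large $n$.

Given $\Delta$, take the least $v=2^r\ln n$ with $v\ge2nH(\Delta)$. Then $v\le\max\{\ln n,4nH(\Delta)\}\le4n^{1-\alpha}$. A closed subinterval of $J$ of length $v$ is the image of a closed interval of length at least $H(\Delta)$, which contains a node. The images of the nodes in $A$ therefore form a $2D$-chain meeting every such subinterval. Hence $2D>\varepsilon_v$, which gives the bound.

3) Suppose that $N=N(\Delta_n)\ge\delta n/\ln n$ along a subsequence, for some $\delta\in(0,1)$. At least $N/2$ cells have $v=nF(I)\le2\ln n/\delta$. Put $\varepsilon=\sqrt{\delta/72}$.

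In the Poisson model, the count in each of these cells differs from $v$ by more than $\varepsilon v$ with probability at least $cn^{-1/2}$. This follows from (6) if $v\ge1$. If $v<1$, the cell is empty with probability at least $1/e$. By independence and (7),
$$P(D\le\varepsilon b)\le3\sqrt n\exp\big(-cN/(2\sqrt n)\big)\to0$$
along the subsequence, a contradiction. ∎

For the upper bound put
$$\delta_n=\sqrt{\frac{\ln n}{nH_n}},\qquad r_n=\begin{cases}\delta_n+N_n/n,&b>0,\\ \delta_n,&b=0.\end{cases}$$

### 3.2. Theorem 3

*Assume (2). Let $F$ have a continuous density $f$, and let $r_n\to0$.*

1) *With probability 1, for all large $n$,*
$$\|\hat S_n'-f\|\le C\big(Br_n+\omega_f(H_n)\big).$$

2) *Suppose also that $H_n\le n^{-\alpha}$ for some $\alpha\in(0,1)$ and all large $n$, and that $\omega_f(H_n)=O(r_n)$. Then there are non-random $c',C'>0$ such that, with probability 1, for all large $n$,*
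$$c'r_n\le\inf_{\Delta\in\mathcal M_n}\|S'_{n,\Delta}-f\|\le\|\hat S_n'-f\|\le C'r_n .$$

**Proof.** 1) Write $N,H,\delta,\omega$ for $N_n,H_n,\delta_n,\omega_f(H_n)$, and let $n$ be large. By Lemma 2,
$$|F_n(I)-F(I)|\le11B\delta\,|I|\qquad\text{whenever }|I|\ge H/3. \tag{15}$$
The cells defining $\tilde F_n$ have length between $H/2$ and $H$. So $[\tilde F_n-F]_\Delta\le11B\delta+\omega$ for every mesh $\Delta$. By the definition of $\hat\Delta_n$,
$$D_n(\hat\Delta_n)\le D_n(\Delta)+22B\delta+2\omega$$
for every $\Delta\in\mathcal M_n$ with nodes in $\Gamma_n$. By Lemma 1, it is enough to find one such mesh with $D_n(\Delta)\le C(Br_n+\omega)$. Its construction may use $F$.

*Case 1: $NH\le3$.* The uniform mesh will do, by (15).

*Case 2: $NH>3$ and $b=0$.* Since $H\to0$ and $nH\to\infty$, there are $n+1$ intervals $(l/n^2,(l+1)/n^2]$ inside $[H,1-H]$ and within distance $2H$ of a zero of $f$. One of them, say $J$, contains no observation.

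Using points of $\Gamma_n$, cut the two remaining parts of $(0,1]$ into cells with lengths in $[H/3,H]$. This gives at most $3/H<N$ cells. The interval $J$ consists of $N$ grid steps, so it can be cut to bring the total to exactly $N$. Each cell $I\subset J$ has $|F_n(I)-F(I)|=F(I)\le2\omega|I|$, and (15) covers the other cells.

*Case 3: $NH>3$ and $b>0$.* Put $\varepsilon=48BN/n+11B\delta$, so that $\varepsilon\to0$. Let $Y(t)=n(F_n-F)(t/n)$ for $t\ge0$. Define $t_0=0$ and
$$t_{i+1}=\min\{t\ge t_i+1:\ |Y(t)-Y(t_i)|\le\varepsilon(t-t_i)\}.$$
The minimum exists because $Y$ is right-continuous and is constant after time $n$. We claim that, with probability 1,
$$t_N\le n/2\quad\text{for all large }n. \tag{16}$$

In the Poisson model, $Y$ is a compensated Poisson process with intensity $f(t/n)\le B$ on $[0,n]$ and intensity 0 afterwards. Put $\theta=\varepsilon/(2B)$ and $\lambda=B\theta^2=\theta\varepsilon/2$. By (4), the processes $\exp(\pm\theta Y(t)-\lambda t)$ are supermartingales for the natural filtration $(\mathcal F_t)$.

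Take a finite stopping time $\rho$, an $\mathcal F_\rho$-measurable $a\ge0$, and either sign. Let $\sigma$ be the first $s\ge0$ at which
$$\pm\big(Y(\rho+s)-Y(\rho)\big)+\varepsilon s\ge a .$$
The left side is at most $a+1$ at $s=\sigma$. Optional stopping for the supermartingale with the opposite sign gives
$$E(e^{\lambda\sigma}\mid\mathcal F_\rho)\le e^{\theta(a+1)}. \tag{17}$$

Now put $U(s)=Y(t_i+s)-Y(t_i)$ and $\xi=U(1)$. There are three possibilities.

- If $|\xi|\le\varepsilon$, then $t_{i+1}=t_i+1$.
- If $\xi>\varepsilon$, wait until $U(s)\le\varepsilon s$. This is a wait of the kind in (17), with $a\le|\xi|$. It ends with $U(s)=\varepsilon s$, since $Y$ has no downward jumps.
- If $\xi<-\varepsilon$, wait until $U(s)\ge-\varepsilon s$, again with $a\le|\xi|$. At that moment either $|U(s)|\le\varepsilon s$, or $0<U(s)-\varepsilon s\le1$. In the latter case a second wait, with $a\le1$, leads to $U(s)=\varepsilon s$.

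By (4) and Jensen's inequality, $E(e^{\theta|\xi|}\mid\mathcal F_{t_i})\le(2e^B)^\theta$. Therefore
$$E\big(e^{\lambda(t_{i+1}-t_i)}\mid\mathcal F_{t_i}\big)\le e^{\lambda+3\theta}(2e^B)^\theta\le e^{6B\theta}=e^{3\varepsilon},$$
and so
$$P(t_N>n/2)\le\exp\Big(3\varepsilon N-\frac{\varepsilon^2n}{8B}\Big)\le\exp\Big(-\frac{\varepsilon^2n}{16B}\Big)\le n^{-7}.$$
Now (7) and the Borel–Cantelli lemma prove (16).

Return to the sample, and put $v=nH/3\ge1$. By (15), $t_{i+1}-t_i\le v$ as long as $t_i\le n-2v$. Stop at the first $t_M>n-2v$. Then $v\le n-t_M<2v$, and $M>N$ by (16). The mesh with nodes $t_0/n,\dots,t_M/n,1$ has more than $N$ cells, with lengths in $[1/n,2H/3]$. It satisfies $D_n\le\varepsilon$, where (15) is used for the last cell.

While there are more than $N$ cells, there are at least $N/2$ disjoint pairs of adjacent cells. One pair has total length at most $2/N<2H/3$, and we merge it. Merging does not increase $D_n$. In this way we reach exactly $N$ cells.

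Finally, replace each node by the largest point of $\Gamma_n$ not exceeding it. The values of $F_n$ at the nodes do not change. Each length changes by at most $n^{-2}$, and each increment of $F$ by at most $Bn^{-2}$. The new mesh lies in $\mathcal M_n$ and has $D_n\le2\varepsilon+2B/n\le CBr_n$.

2) The upper bound is part 1. Part 2 of Theorem 2 gives a lower bound of order $\delta_n$. If $b>0$ and $N_n\ge C\sqrt{n\ln n}$, part 1 of Theorem 2 also gives one of order $N_n/n$. If $N_n<C\sqrt{n\ln n}$, then $N_n/n\le C\delta_n$, and the first bound suffices. ∎

For example, let $f$ be positive and Lipschitz, and let $N_n\sim n^{3/4}$. On equal cells the error has order $n^{-1/8}\sqrt{\ln n}$. With $H_n=n^{-1/3}$, the error of $\hat S_n'$ has order $n^{-1/4}$. By Theorem 2, no mesh with $N_n$ cells gives a smaller order.

### 3.3. Theorem 4

*Let $F$ be any distribution function with $F(0)=0$ and $F(1)=1$, and let $g$ be any real function on $[0,1]$.*

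1) *Under (2), the following statements are equivalent.*

&nbsp;&nbsp;a) *$\|\hat S_n'-g\|\to0$ with probability 1.*

&nbsp;&nbsp;b) *The outcomes for which some sequence $\Delta_n\in\mathcal M_n$ satisfies $\|S'_{n,\Delta_n}-g\|\to0$ do not form a null set.*

&nbsp;&nbsp;c) *The function $g$ is a continuous density of $F$, and (3) holds.*

2) *With probability 1, the following holds for all sequences of meshes such that $N(\Delta_n)\to\infty$ and the ratio of the longest cell to the shortest stays bounded: $\|S'_{n,\Delta_n}-g\|\to0$ if and only if $g$ is a continuous density of $F$ and $N(\Delta_n)\ln n/n\to0$.*

In particular, part 2 covers the estimate of [1] with any sample-dependent number of equal cells that tends to infinity.

**Proof.** *Sufficiency.* Under c) we have $r_n\to0$ and $\omega_g(H_n)\to0$, so Theorem 3 gives a). Clearly a) implies b).

Under the conditions of part 2, $H(\Delta_n)\to0$ and $n\min_ih_i/\ln n\to\infty$. On the event of Lemma 2 we get $D_n(\Delta_n)\to0$, and Lemma 1 gives the convergence.

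*Necessity.* By the Glivenko–Cantelli theorem, $\|F_n-F\|\to0$ with probability 1. Fix such an outcome. Suppose that $H(\Delta_n)\to0$ and $\|S'_{n,\Delta_n}-g\|\to0$ for some meshes $\Delta_n$.

The function $g$ is continuous, as a uniform limit of continuous functions. Put $G(x)=\int_0^xg$. Lemma 1 gives $[F_n-G]_{\Delta_n}\to0$. Summing over cells, we see that $\max_i|F(x_i)-G(x_i)|\to0$. Since $F$ is monotone, $G$ is continuous and $H(\Delta_n)\to0$, it follows that $F=G$. So $g$ is a continuous density of $F$.

This conclusion does not depend on the outcome. We may therefore also discard the null sets of Theorem 2, with $f=g$ and $\alpha=1/2$.

Suppose that $\ln n/(nH(\Delta_n))$ stays above a positive constant along a subsequence. Then $H(\Delta_n)\le n^{-1/2}$ for its large terms, and part 2 of Theorem 2 keeps the error away from zero. Similarly, if $\min g>0$ and $N(\Delta_n)/n$ stays above a positive constant along a subsequence, part 1 of Theorem 2 keeps the error away from zero. Hence
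$$\frac{\ln n}{nH(\Delta_n)}\to0,\qquad\frac{N(\Delta_n)}{n}\min g\to0. \tag{18}$$

For $\Delta_n\in\mathcal M_n$, relation (18) implies (3). So b) implies c). For the meshes of part 2, the product $N(\Delta_n)H(\Delta_n)$ is bounded, so (18) gives $N(\Delta_n)\ln n/n\to0$. ∎
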